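# A note on the window length needed for kernel density estimation at a parametric rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A superkernel cannot have bounded support. We allow the kernel to change with the sample size $n$, confine it to a window $[-r_n,r_n]$, and ask when the mean integrated squared error can still be of order $n^{-1}$. The window must be at least of order $\log n$, and this order suffices exactly when the spectrum of the density has finite capacity. For $r_n\sim\rho\log n$ we find the limit of $n$ times the minimal error, for every square integrable density and every $\rho$. When the spectrum is an interval, the limit is given by complete elliptic integrals. In the minimax sense, no nonlinear estimator using the same windows does better.

*AMS Subject Class.:* Primary 62G07. Secondary 62G20, 31A15.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f\in L_2(\mathbb R)$, and consider
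$$f_{n,K}(x)=\frac1n\sum_{i=1}^nK(x-X_i),$$
where the kernel $K\in L_1\cap L_2$ is real and $\int K=1$. The bandwidth is absorbed into $K$, so both the scale and the shape of the kernel may depend on $n$. We write $\mathrm{MISE}_f(\hat f)=\mathbb E_f\int(\hat f-f)^2$, $R(f)=\int f^2$ and $\varphi_f(t)=\int e^{itx}f(x)dx$. The *spectrum* of $f$ is the open set $E(f)=\{t:\varphi_f(t)\ne0\}$, and $|E|$ is the Lebesgue measure of $E$.

Watson and Leadbetter (1963) computed the minimal MISE over all $K\in L_2$. Multiplied by $n$, it is
$$\frac n{2\pi}\int\frac{|\varphi_f|^2(1-|\varphi_f|^2)}{1+(n-1)|\varphi_f|^2}\longrightarrow\frac{|E(f)|}{2\pi}-R(f).\tag{1}$$
Davis (1977) obtained the rate $n^{-1}$ for bounded spectra with the sinc kernel; see also Glad, Hjort and Ushakov (2026). Ibragimov and Khasminskii (1982) showed that the minimax constant for a given compact spectrum $E$ is $|E|/2\pi$, and Efromovich (2008) gave adaptive results. Chacón, Montanero and Nogales (2011) proved that a kernel of fixed shape can reach the rate $n^{-1}$ only if it is a superkernel, meaning that $\varphi_K=1$ near the origin.

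By analyticity, a superkernel has neither bounded support nor exponential tails. The estimate at $x$ therefore depends on observations arbitrarily far from $x$. How far is it really necessary to look, and what is lost by looking no further? We answer this for all $f\in L_2$. A window of half-length $\rho\log n$ replaces $E(f)$ in (1) by a larger set, which is determined by an obstacle problem. The same replacement extends the theorem of Ibragimov and Khasminskii to local estimators.

Several earlier results are related. Optimal compactly supported kernels of a given order were found by Gasser, Müller and Mammitzsch (1985), and the choice of the order was studied by Hall and Marron (1988). Logarithmic losses for analytic functions observed on a fixed interval appear in Ibragimov (2001). A length logarithmic in the required accuracy is familiar in filter design, where potential theory is also used (Shen and Strang, 1999), and in recovery from noiseless samples (Huang and Zhang, 2026). Elliptic integrals like ours govern the small eigenvalues of the prolate spheroidal problem (Slepian, 1965; Bonami and Karoui, 2017). So the scale $\log n$ is to be expected for bounded spectra. The exact limit, the capacity criterion and the sharp bound for all local estimators appear to be new.

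Two ideas are borrowed from work on the Beurling–Malliavin theorem: the extremal subharmonic function (Koosis, 1992), and the use of Hörmander's estimate to obtain an entire function from it (see Cohen, 2025, who follows an idea of Bourgain).

## 2. Main results

We study
$$\Psi(n,f,r)=\inf\{\mathrm{MISE}_f(f_{n,K}):K\text{ is a kernel vanishing outside }[-r,r]\},$$
which is nonincreasing in $r$.

Write $z=t+iy$. For an open set $E\subset\mathbb R$ and $\rho>0$, let $\mathcal U(E,\rho)$ be the family of subharmonic functions $u$ on $\mathbb C$ such that
$$u(z)\le\rho|y|\ \text{ on }\mathbb C,\qquad u\le-\tfrac12\ \text{ on }E.$$
This family has a largest element $u_{E,\rho}$ (Lemma 1). The *effective spectrum* is the open set
$$E^\rho=\{t\in\mathbb R:u_{E,\rho}(t)<0\}\supset E.$$
The definition has a simple motivation. At a parametric rate, $1-\varphi_K$ must be of size $n^{-1/2}$ on $E$. Being of exponential type $\rho\log n$, it is then forced to be small on all of $E^\rho$, and these extra frequencies add to the variance.

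**Theorem 1.** *Let $f$ be a density in $L_2$, let $E=E(f)$, and suppose that $r_n/\log n\to\rho\in(0,\infty)$. Then*
$$\lim_{n\to\infty}n\Psi(n,f,r_n)=\frac{|E^\rho|}{2\pi}-R(f)\in(0,\infty].$$

To decide when this limit is finite, let $\|\cdot\|$ be the norm of $L_2(\mathbb R)$ and put
$$[\psi]^2=\frac1{2\pi}\iint\frac{(\psi(s)-\psi(t))^2}{(s-t)^2}\,ds\,dt=\frac1{2\pi}\int|\xi||\varphi_\psi(\xi)|^2d\xi,$$
$$\operatorname{cap}(E)=\inf\{\|\psi\|^2+[\psi]^2:\psi\ge1\text{ a.e. on }E\}.$$
This is the usual capacity of the Sobolev space $H^{1/2}(\mathbb R)$.

**Theorem 2.** *For a density $f\in L_2$, the following are equivalent:*

*i) $\operatorname{cap}(E(f))<\infty$.*

*ii) $\Psi(n,f,r_n)$ is of exact order $n^{-1}$ for some sequence $r_n=O(\log n)$.*

*iii) $\Psi(n,f,r_n)$ is of exact order $n^{-1}$ whenever $\liminf r_n/\log n>0$.*

*If $\liminf r_n/\log n=0$, then $n\Psi(n,f,r_n)$ is unbounded for every density $f\in L_2$.*

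**Remark 1.** The parametric rate thus requires a bounded spectrum for a kernel of fixed shape, finite capacity for logarithmic windows, and finite measure for unrestricted kernels. These three conditions differ. Let $\phi(x)=(1-\cos x)/(\pi x^2)$ be the Fejér–de la Vallée Poussin density, let $1\ge\ell_1\ge\ell_2\ge\dots>0$, and take
$$f(x)=\sum_{j\ge1}2^{-j}\ell_j\phi(\ell_jx)(1+\cos3jx).$$
Its spectrum consists of $(-\ell_1,\ell_1)$ and the intervals $\pm3j+(-\ell_j,\ell_j)$. By standard estimates (Adams and Hedberg, 1996), its capacity is comparable to $\sum_j1/\log(2/\ell_j)$. For $\ell_j=2^{-j^2}$ the spectrum is unbounded with finite capacity. For $\ell_j=2^{-j}$ it has finite measure and infinite capacity.

In the most common case, $E(f)$ is an interval $(-D,D)$ up to a null set. For $\Omega>D$ put
$$\Gamma(D,\Omega)=\int_D^\Omega\sqrt{\frac{\Omega^2-s^2}{s^2-D^2}}\,ds=\Omega\{\mathbf K(k)-\mathbf E(k)\},\qquad k^2=1-\frac{D^2}{\Omega^2},$$
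where $\mathbf K$ and $\mathbf E$ are the complete elliptic integrals; the identity follows from the substitution $s^2=\Omega^2(1-k^2\sin^2\theta)$. The difference $\mathbf K-\mathbf E$ increases from $0$ to $\infty$, so
$$2\rho\,\Gamma(D,\Omega)=1\tag{2}$$
has a unique solution $\Omega(D,\rho)>D$. We set $\Omega(D,\infty)=D$.

**Theorem 3.** *Suppose that $E(f)$ equals $(-D,D)$ up to a null set, with $D<\infty$, and that $r_n/\log n\to\rho\in(0,\infty]$. Then*
$$\lim_{n\to\infty}n\Psi(n,f,r_n)=\frac{\Omega(D,\rho)}\pi-R(f).$$
*In particular, a sequence of windows attains the constant $D/\pi-R(f)$ of the sinc kernel if and only if $r_n/\log n\to\infty$.*

Since $\Gamma(D,\Omega)/\Omega$ increases with $\Omega$,
$$\Omega(D,\rho)\le\Omega(D,\rho/\lambda)\le\lambda\,\Omega(D,\rho)\qquad(\lambda\ge1).\tag{3}$$
Also, $\mathbf K-\mathbf E$ equals $\pi k^2/4+O(k^4)$ as $k\to0$ and $\log(\Omega/D)+O(1)$ as $k\to1$. Hence
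$$\Omega-D\sim\frac1{\pi\rho}\quad(D\rho\to\infty),\qquad\Omega\sim\frac1{2\rho\log(1/(D\rho))}\quad(D\rho\to0).\tag{4}$$

**Remark 2.** The proof provides an asymptotically optimal kernel that depends on $f$ only through $D$. With $S(x)=\sin(Dx)/(\pi x)$, solve
$$K(x)+N\int_{-r_n}^{r_n}S(x-s)K(s)\,ds=NS(x),\qquad|x|\le r_n,$$
and normalize the solution to have integral one. For finite $\rho$, this kernel attains the limit in Theorem 3 if $N=n^{1+\varepsilon_n}$ and $\varepsilon_n\downarrow0$ slowly enough.

With shorter windows the parametric rate is lost, and we can say by how much.

**Theorem 4.** *Let $f$ be a density in $L_2$.*

*i) If $n^{-o(1)}\le r_n=o(\log n)$, then*
$$\Psi(n,f,r_n)\ge(1+o(1))\,\frac{\log n}{2\pi nr_n\log\{(\log n)/r_n\}},\tag{5}$$
*with equality if $E(f)$ is bounded.*

*ii) If $-\log|\varphi_f(t)|=|t|^{\alpha+o(1)}$ as $|t|\to\infty$, with $\alpha>1$, then for fixed $r$*
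$$\Psi(n,f,r)\sim\frac\alpha{\alpha-1}\cdot\frac{\log n}{2\pi rn\log\log n}.$$

So in a fixed window all densities with bounded spectrum have the same asymptotic error, and the error for a normal density is exactly twice as large.

One may wonder whether these losses are due to linearity. Call an estimator *$r$-local* if $\hat f(x)$ is a measurable function of $x$ and of the sample in which every $X_i$ with $|X_i-x|>r$ has been replaced by a dummy symbol. For a symmetric open set $E\ni0$, put
$$\mathcal R(n,E,r)=\inf_{\hat f\ r\text{-local}}\ \sup_{f\in L_2:\,E(f)\subset E}\mathrm{MISE}_f(\hat f).$$

**Theorem 5.** *If $r_n/\log n\to\rho\in(0,\infty)$, then $n\mathcal R(n,E,r_n)\to|E^\rho|/2\pi$. If $E$ is bounded and $n^{-o(1)}\le r_n=o(\log n)$, then $\mathcal R(n,E,r_n)$ is asymptotically equivalent to the right-hand side of (5). In both cases kernel estimators are asymptotically minimax.*

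## 3. A numerical illustration

For the density $\phi$ of Remark 1 we have $D=1$ and $R(\phi)=1/(3\pi)$. Table 1 evaluates (2) at the modular angles $\arcsin k=0^\circ,15^\circ,\dots,75^\circ$.

| $\rho$ | $\infty$ | 8.945 | 1.984 | 0.702 | 0.264 | 0.076 |
|---|---|---|---|---|---|---|
| $\Omega(1,\rho)$ | 1 | 1.035 | 1.155 | 1.414 | 2 | 3.864 |
| $\lim n\Psi$ | 0.212 | 0.223 | 0.261 | 0.344 | 0.531 | 1.124 |

*Table 1. Limiting error for windows of half-length $\rho\log n$.*

Chacón, Montanero and Nogales estimate this density with the trapezoidal superkernel. At its limiting optimal bandwidth it gives $n\,\mathrm{MISE}=1/\pi\approx0.318$, which corresponds to $\Omega=4/3$ and $\rho\approx0.887$. A kernel vanishing for $|x|>0.89\log n$ is therefore asymptotically better. These figures are limits, and we make no claim about their accuracy for moderate $n$.

## 4. Proofs

We denote by $P_y$ convolution with the Poisson kernel $y/\{\pi(t^2+y^2)\}$, whose Fourier multiplier is $e^{-y|\xi|}$. A *simple* set is a finite union of bounded open intervals. The standard facts on subharmonic functions used below can be found in Armitage and Gardiner (2001). The first three lemmas describe the effective spectrum.

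**Lemma 1.** *The family $\mathcal U(E,\rho)$ has a largest element $u$. Put $v=-u|_{\mathbb R}$.*

*i) $0\le v\le\frac12$, $v=\frac12$ on $E$, and $u(t+iy)=\rho|y|-P_{|y|}v(t)$. Moreover, $u$ is harmonic near each point of $E^\rho\setminus\overline E$.*

*ii) $u(t+iy)$ is nondecreasing in $|y|$. Thus $P_yv\le v+\rho y$ for $y>0$, and $u(t+iy)\ge0$ for $t\notin E^\rho$.*

*iii) If open sets $F_j$ increase to $E$ and $\rho_j\downarrow\rho$ (possibly $\rho_j=\rho$), then $F_j^{\rho_j}$ increases to $E^\rho$.*

*Proof.* The family contains $\rho|y|-\frac12$. The upper semicontinuous regularization $u$ of its supremum is subharmonic, lies between $\rho|y|-\frac12$ and $\rho|y|$, and equals the supremum off a polar set. An interval with a polar set removed is non-thin at every point of the interval, so $u=-\frac12$ on all of $E$. Hence $u$ is the largest element, and it is even in $y$.

Poisson modification in a disc missing $\mathbb R$, or in a small disc around a point of $E^\rho\setminus\overline E$, keeps $u$ in the family. So $u$ is harmonic in such discs. Its Riesz measure lives on $\mathbb R$, and monotone convergence in the local Riesz decomposition gives $u(t+iy)\to u(t)$ as $y\to0$. The bounded harmonic function $\rho y-u$ on $y>0$ is therefore $P_yv$. This proves i).

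For $b>0$, the function $u(t+iy)-u(t+i(2b-y))$ is subharmonic and bounded above on $y<b$, and it vanishes on $y=b$. It is therefore nonpositive, which proves ii).

In iii), the extremal functions decrease to a member of $\mathcal U(E,\rho)$ that is at least $u$, hence to $u$. ∎

**Lemma 2.** *If $E=(-D,D)$, then $E^\rho=(-\Omega,\Omega)$ with $\Omega=\Omega(D,\rho)$. For $y\ge0$,*
$$u_{E,\rho}(z)=\operatorname{Im}\int_\Omega^zH(\zeta)\,d\zeta,\qquad H(\zeta)=\rho\sqrt{\frac{\zeta^2-\Omega^2}{\zeta^2-D^2}},\quad H(\infty)=\rho.$$
*In particular, $v(t)=\int_{|t|}^\Omega|H(s)|ds$ for $D\le|t|\le\Omega$.*

*Proof.* Let $w$ be the stated function, extended evenly in $y$. On the real axis, $H$ is positive for $|t|<D$ and $|t|>\Omega$, and equals $i\operatorname{sign}(t)|H|$ in between. By (2), $w=-\frac12$ on $[-D,D]$, $w=0$ for $|t|\ge\Omega$, and $w<0$ in between.

Since $w_y=\operatorname{Re}H$ for $y>0$, the function $w$ is subharmonic, and it is harmonic off the real set $Z=[-D,D]\cup\{|t|\ge\Omega\}$. Also $w-\rho|y|$ is bounded, so $w\le\rho|y|$ and $w\in\mathcal U(E,\rho)$. For any $u$ in the family, $u-w$ is subharmonic and bounded above off $Z$, with nonpositive upper limits on $Z\setminus\{\pm D\}$. The extended maximum principle gives $u\le w$. ∎

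**Lemma 3.** *If $|E^\rho|<\infty$, then $[v]^2\le4\rho|E^\rho|$. For every open set $E$,*
$$\frac{\operatorname{cap}(E)}{1+16\rho}\le|E^\rho|\le\Big(2+\frac{16}\rho\Big)\operatorname{cap}(E),\tag{6}$$
*and $\rho\mapsto|E^\rho|$ is either continuous or identically infinite.*

*Proof.* Put $B=E^\rho$ and suppose first that $|B|<\infty$. If $I$ is a component of $B$ with endpoint $t_0$, then $P_{|I|}v(t_0)\le\rho|I|$, so $\int_Iv\le2\pi\rho|I|^2$. Let $B^*$ be the union of the concentric intervals $3I$. Then
$$\int(P_yv-v)_+\le\rho y|B^*|+\sum_I\frac{2y}{\pi|I|}\int_Iv\le7\rho y|B|.$$
As $\int(v-P_yv)=0$ and $0\le v\le\frac12$, we get $\int v(v-P_yv)\le\frac72\rho y|B|$. Dividing by $y$ and letting $y\downarrow0$ gives the bound on $[v]^2$. The test function $2v$ then gives the left half of (6).

Now let $E$ be simple, so that $B$ is bounded by Lemma 2. On $B\setminus\overline E$ we have $u_{tt}=-u_{yy}\le0$, by Lemma 1. On a component of $B$ missing $E$, the function $u$ would be negative and concave, and by non-thinness it would tend to $0$ at both ends. This is impossible, so $B$ is simple too.

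The functions
$$m_y(t)=\frac{u(t+iy)-u(t)}y=\rho+\frac{v(t)-P_yv(t)}y\ge0$$
converge vaguely, as $y\downarrow0$, to the measure $\nu=\frac12\Delta u$. This measure vanishes on $B\setminus\overline E$, and it has no atoms because $u$ is locally bounded. Thus $\int_Am_y\to\nu(A)$ for simple sets $A$. We use twice the fact that
$$\int_A(d-P_yd)\ge0\quad\text{if }d\ge0\text{ is integrable and vanishes a.e. off }A.\tag{7}$$

Taking $d=v$ and $A=B$ gives $\rho|B|\le\nu(E)$. If $\psi\ge1$ a.e. on $E$, then so is $\psi_1=(2\psi-1)_+$, and we have $\psi_1\le\psi^2$ and $[\psi_1]\le2[\psi]$. By the Parseval and Cauchy–Schwarz relations,
$$\int_Em_y\le\int\psi_1m_y\le\rho\|\psi\|^2+2[v][\psi]\le\rho\|\psi\|^2+\tfrac12\rho|B|+8[\psi]^2.$$
This proves the right half of (6) for simple sets.

Next let $\rho'=(1-\varepsilon)\rho$, and mark the corresponding objects with primes. Taking $d=v'-v$ and $A=B'\setminus\overline E$ in (7), and using $\nu'(A)=0$, we obtain
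$$\nu(B'\setminus\overline B)\le\varepsilon\rho|B'|.$$
The function $H=u_y+iu_t$ is analytic on $y>0$, has positive real part, and tends to $\rho$ at $i\infty$. By reflection it extends across $\mathbb R\setminus\overline B$, where it is real and $d\nu=H\,dt$. So the boundary values of $\arg H$ vanish a.e. off $B$ and are bounded by $\pi/2$. The Hilbert transform is an isometry of $L_2$, whence $\int\log^2|H/\rho|\le\pi^2|B|/4$. Splitting $B'\setminus\overline B$ according to whether $H\ge\rho\sqrt\varepsilon$ gives
$$(1-\sqrt\varepsilon)\,|E^{(1-\varepsilon)\rho}|\le(1+\pi^2/\log^2\varepsilon)\,|E^\rho|.$$
By Lemma 1 iii), this inequality and (6) extend to all open sets. As $|E^\rho|$ is nonincreasing in $\rho$, continuity follows. ∎

The next lemma turns a subharmonic function into a kernel. It rests on the following case of Hörmander (1965, Theorem 2.2.1′). If $Q=Q_1+Q_2$ on $\mathbb C$, with $Q_1$ subharmonic, $Q_2\in C^2$ and $\Delta Q_2>0$, then $\bar\partial h=\omega$ has a solution with
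$$\iint|h|^2e^{-Q}\le4\iint|\omega|^2e^{-Q}/\Delta Q_2,$$
provided that the right-hand side is finite.

**Lemma 4.** *Let $0<\tau<r$, and let $U$ be subharmonic and locally bounded, with $U\le(r-\tau)|y|$. Let $\chi$ be a Lipschitz function with $\chi,\chi'\in L_2(\mathbb R)$. Suppose that, for a.e. $t$ with $\chi'(t)\ne0$, we have $U(t+iy)\ge0$ for all $y$. Then some complex-valued $K\in L_2[-r,r]$ satisfies*
$$\iint_{|y|\le1/\tau}|\varphi_K(z)-\chi(t)|^2e^{-2U(z)}dt\,dy\le\frac{C\|\chi'\|^2}{\tau^3},\qquad\|\varphi_K-\chi\|^2\le\frac{Cr\|\chi'\|^2}{\tau^3},$$
*where $C$ is an absolute constant.*

*Proof.* Take $Q_1=2U$, $Q_2=2(1+\tau^2y^2)^{1/2}$ and $\omega=\chi'(t)/2$. Since $\Delta Q_2=2\tau^2(1+\tau^2y^2)^{-3/2}$, we obtain $h$ with $\iint|h|^2e^{-Q}\le C\|\chi'\|^2\tau^{-3}$.

The function $\Theta=\chi-h$ is entire, and $\iint|\Theta|^2e^{-2r|y|}<\infty$. By the sub-mean value inequality, $\Theta=O(e^{r|y|})$ and $\Theta\in L_2(\mathbb R)$. The Paley–Wiener theorem gives $\Theta=\varphi_K$, and the first bound follows.

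For the second, apply the sub-mean value inequality to $|\Theta-\chi(s)|^2$ on the disc of radius $1/r$ around $s\in\mathbb R$, and integrate over $s$:
$$\|\Theta-\chi\|^2\le Cr\iint_{|y|\le1/r}|h|^2+2\|\chi'\|^2/r^2.$$
Since $Q\le5$ on this strip, the proof is complete. ∎

From now on $g=1-\varphi_K$. Suppose that $K\in L_2[-r,r]$ and an interval $I$ depend on $N\to\infty$, with $r$, $\|K\|$ and $1/|I|$ at most $N^{o(1)}$. Then
$$\int_I|g|^2\le N^{-1+o(1)}\quad\text{implies}\quad\sup_I|g|\le N^{-1/2+o(1)}.\tag{8}$$
Indeed, Taylor's formula and the equivalence of norms on polynomials of degree less than $j$ give, for $\delta\le|I|$,
$$\sup_I|g|\le C_j\big(\delta^{-1/2}\|g\|_{L_2(I)}+\delta^j\sup_I|g^{(j)}|\big).$$
Here $|g^{(j)}|\le r^j\sqrt{2r}\|K\|$. Take $\delta=N^{-1/j}$, with $j$ fixed but arbitrarily large.

All five theorems depend on the quantity
$$J(N,E,r)=\inf_{K\in L_2[-r,r]}\Big\{\|\varphi_K\|^2+N\int_E|1-\varphi_K|^2\Big\},$$
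where $K$ may be complex and is not normalized. We have $J\ge|E|N/(N+1)$. The value of $J$ does not change if $E$ is translated or altered by a null set. If $|E|<\infty$, strict convexity gives a unique minimizer, which is real when $E$ is symmetric.

**Lemma 5.** *Let $N\to\infty$ and $L=\log N$.*

*i) If $E$ is a fixed open set and $r/L\to\rho\in(0,\infty)$, then $J(N,E,r)\to|E^\rho|$.*

*ii) If $r$ and $D$ vary so that $N^{-o(1)}\le rD=o(L)$, then*
$$J(N,(-D,D),r)\sim\frac L{r\log\{L/(rD)\}}.$$

*Proof of i), lower bound.* Consider a subsequence along which $J$ is bounded. The minimizers satisfy $|g(z)|\le Me^{r|y|}$, where $M=1+\int|K|=O(\sqrt L)$. Let $F\subset E$ be simple and $\rho'>\rho$. By (8), the function $(\rho'/r)\log(|g|/M)$ eventually belongs to $\mathcal U(F,\rho')$. Hence
$$|g(t)|\le M\exp\{ru_{F,\rho'}(t)/\rho'\}\to0\qquad(t\in F^{\rho'}).$$
Fatou's lemma gives $\liminf J\ge|F^{\rho'}|$. Now apply Lemma 1 iii).

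*Proof of i), upper bound.* Assume $|E^\rho|<\infty$. Fix $0<\sigma<\rho$, and then $\varepsilon\in(0,\frac18)$ so small that
$$\sigma'=\frac\sigma{1-8\varepsilon}+8\varepsilon<\rho.$$
By Lemma 3, $|E^\sigma|$ is finite and it suffices to show that $\limsup J\le|E^\sigma|+\varepsilon$.

*Step 1: the weight.* Let $u=u_{E,\sigma}$ and $v=-u|_{\mathbb R}$. For $b>0$, consider the open set
$$G=\{t\in E:P_bv(t)<\tfrac12-\varepsilon\}.$$
On $G$ we have $(v-P_bv)/\varepsilon\ge1$, and $\|v\|+[v]<\infty$ by Lemma 3. Hence $\operatorname{cap}(G)\to0$ as $b\to0$. By (6), we can fix $b\le\varepsilon/\sigma$ such that the effective spectrum $G^\varepsilon$ has measure at most $\varepsilon$.

By Lemma 1 ii) and the uniform continuity of $P_bv$, there is $b'\in(0,b)$ such that
$$u(z)\le u(t+ib)\le-\tfrac12+3\varepsilon\quad\text{if }\operatorname{dist}(z,E\setminus G)\le b'.\tag{9}$$
Put $u^*=u_{G,\varepsilon}$, $v^*=-u^*|_{\mathbb R}$, and
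$$w=\frac u{1-8\varepsilon}+8u^*,\qquad B=E^\sigma\cup G^\varepsilon.$$
Then $w\le\sigma'|y|$ on $\mathbb C$ and $w\le-\frac12$ on $E$. For $t\notin B$ we have $w(t+iy)\ge w(t)=0$.

*Step 2: short components of $B$.* We use a standard estimate: if $W\le1$ is subharmonic in the unit disc and $W(0)=0$, then $\int_{-1/2}^{1/2}e^{-W/8}dt\le C$. To see this, note that the Riesz representation and Harnack's inequality give
$$-W(t)\le C+\int\log\frac2{|t-\zeta|}\,d\mu(\zeta)\qquad(|t|\le\tfrac12),$$
where $\mu$ is the Riesz measure restricted to $|\zeta|\le\frac34$. Its mass is at most $1/\log\frac43<4$, and Jensen's inequality gives the estimate.

For a component $I$ of $B$ with endpoint $t_0$, take $W(\zeta)=w(t_0+2|I|\zeta)/(2\rho|I|)$. We obtain
$$|E\cap I|\le C|I|\exp\{-1/(32\rho|I|)\}.$$
Let $B_N$ be the union of the components longer than $1/(64\rho L)$, and let $k_N$ be their number. Then
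$$|E\setminus B_N|=O(N^{-2}).\tag{10}$$
Moreover $k_N=o(L)$, because $\sum_I\min\{|I|,1/(64\rho L)\}\to0$ by dominated convergence.

*Step 3: the kernel.* Let $d(t)$ be the infimum, over $s\in B_N$, of the measure of the part of $\mathbb R\setminus B$ lying between $s$ and $t$. Put $\chi=(1-Ld)_+$. This function is $L$-Lipschitz, is constant on each component of $B$, and equals $1$ on $B_N$. The set $\{\chi>0\}\setminus B$ has measure at most $2k_N/L$. Therefore
$$\|\chi\|^2\le|B|+o(1),\qquad\|\chi'\|^2\le2k_NL=o(L^2).$$
Apply Lemma 4 with $U=Lw$ and $\tau=r-\sigma'L\asymp L$. For large $N$ we obtain $K$ with
$$\|\varphi_K\|^2\le|E^\sigma|+\varepsilon+o(1),\qquad\iint_{t\in B_N,\ |y|\le1/\tau}|g|^2N^{-2w}\le1.\tag{11}$$

*Step 4: the bias.* It remains to show that $\int_E|g|^2=o(1/N)$.

Let $s\in E\setminus G$. By (9), $(s-b',s+b')$ lies in $B$, and hence in $B_N$ for large $N$. Also by (9), $w\le-\frac12-\varepsilon+O(1/L)$ on the disc of radius $1/\tau$ around $s$. The sub-mean value inequality and (11) give
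$$\int_{E\setminus G}|g|^2=O(LN^{-1-2\varepsilon}).$$

For $G$, use (11) to choose $y\in(0,N^{-2})$ with
$$\int_{B_N}|g(t+iy)|^2N^{-2w(t+iy)}dt\le N^2.$$
Let $G'=\{t\in G\cap B_N:P_yv^*(t)\ge\frac14\}$. On $G'$ we have $w(t+iy)\le\sigma'y-2$, so $\int_{G'}|g(t+iy)|^2dt=O(N^{-2})$. By Parseval's identity,
$$\|g(\cdot+iy)-g\|\le(e^{ry}-1)\|\varphi_K\|=O(LN^{-2}).$$
Thus $\int_{G'}|g|^2=O(N^{-2})$.

Finally, $v^*=\frac12$ on $G$ and $\|v^*-P_yv^*\|^2\le y[v^*]^2$. Chebyshev's inequality and (10) give $|G\setminus G'|=O(N^{-2})$. Since $|g|^2=O(L)$ on $\mathbb R$, this set contributes $O(LN^{-2})$, and i) is proved.

*Proof of ii).* By (4), the claim is that $J\sim2\Omega(D,r/L)$. Both sides are multiplied by $c$ when $(D,r)$ is replaced by $(cD,r/c)$, so we may assume $\Omega(D,r/L)=1$. Then $D\to0$ and $2r\{\log(1/D)+O(1)\}=L$. It follows that $r=o(L)$, $D\ge N^{-o(1)}$ and $r\to\infty$. Fix $\lambda>1$.

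For the lower bound, argue as in i), now with $M=O(\sqrt r)$. By (8), $(\lambda/L)\log(|g|/M)$ eventually belongs to $\mathcal U((-D,D),\lambda r/L)$. By (3), $\Omega(D,\lambda r/L)\ge1/\lambda$. For fixed $0<|t|<1/\lambda$, Lemma 2 then gives
$$|g(t)|\le M\exp\Big\{-r\int_{|t|}^{1/\lambda}\sqrt{\lambda^{-2}-s^2}\,ds\Big\}\to0.$$
Hence $\liminf J\ge2/\lambda$.

For the upper bound, let $\rho=r/(\lambda^2L)\to0$ and $u=u_{(-D,D),\rho}$. By (3), $\Omega(D,\rho)\le\lambda^2$. Apply Lemma 4 with $U=\lambda Lu$, with $\tau=r(1-1/\lambda)$, and with the trapezoid $\chi$ equal to $1$ for $|t|\le\lambda^2$ and to $0$ for $|t|\ge\lambda^3$. This gives $\|\varphi_K\|^2\le2\lambda^3+o(1)$.

On $|z|\le2D$, Lemma 2 gives $|\nabla u|\le C_\lambda\rho\,\big||z|^2-D^2\big|^{-1/2}$. Integrating along radii, we get $u\le-\frac12+o(1)$ on that disc. The first bound of Lemma 4 and the sub-mean value inequality, on discs of radius $\min(D,1/r)\ge N^{-o(1)}$, now give $\int_{-D}^D|g|^2\le N^{-\lambda+o(1)}$. Hence $\limsup J\le2\lambda^3$. Let $\lambda\downarrow1$. ∎

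*Proof of Theorem 1.* By Parseval's identity,
$$2\pi n\,\mathrm{MISE}_f(f_{n,K})=\|\varphi_K\|^2+\int|\varphi_f|^2\{(n-1)|g|^2+2\operatorname{Re}g-1\}.$$
Put $T(K)=2\pi\{n\,\mathrm{MISE}_f(f_{n,K})+R(f)\}$. Since $2|g|\le n|g|^2/4+4/n$, for $n\ge4$ we have
$$\|\varphi_K\|^2+\frac n2\|\varphi_fg\|^2-\frac{8\pi R(f)}n\le T(K)\le\|\varphi_K\|^2+2n\|\varphi_fg\|^2+\frac{8\pi R(f)}n.$$
So if $|\varphi_f|^2\ge c$ on $F$, every kernel supported in $[-r_n,r_n]$ satisfies
$$T(K)\ge J(cn/2,F,r_n)-o(1).\tag{12}$$
Let $F$ increase to $E$ through simple sets with $\overline F\subset E$. Lemmas 5 i) and 1 iii) give the lower bound.

For the upper bound we argue slightly more generally. Let $E$ be a symmetric open set, possibly depending on $n$, that contains a fixed neighbourhood of $0$. Put $N=n^{1+\varepsilon}$, and suppose that $r_n$ and $J=J(N,E,r_n)$ are at most $n^{o(1)}$. For the minimizer $K$, (8) gives $|g(0)|\le N^{-1/2+o(1)}$. Thus $K_1=K/\varphi_K(0)$ is a kernel, and
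$$1-\varphi_{K_1}=\frac{g-g(0)}{1-g(0)}.$$
We have $n\int_E|g-g(0)|^2=o(J)$, because $|E|\le2J$, and $\sup_{\mathbb R}|g|\le n^{o(1)}$. Therefore, uniformly in $f$,
$$T(K_1)\le(1+o(1))J(n^{1+\varepsilon},E,r_n)+n^{1+o(1)}\int_{\mathbb R\setminus E}|\varphi_f|^2+\frac{8\pi R(f)}n.\tag{13}$$
If $E=E(f)$ and $|E^\rho|<\infty$, the right-hand side tends to $|E^{\rho/(1+\varepsilon)}|$. Let $\varepsilon\downarrow0$ and use Lemma 3. The limit is positive because $|\varphi_f(t)|<1$ for $t\ne0$. ∎

*Proof of Theorems 2 and 3.* The equivalences in Theorem 2 follow from Theorem 1, (6), the monotonicity of $\Psi$ in $r$, and the lower bound (1). For the last assertion, $E(f)$ contains some interval $(-a,a)$, so $|E(f)^\rho|\ge2\Omega(a,\rho)\to\infty$ as $\rho\to0$.

By Lemma 5 i), two open sets that differ by a null set have effective spectra of equal measure. For finite $\rho$, Theorem 3 thus follows from Theorem 1 and Lemma 2. The case $\rho=\infty$ and the final assertion follow from monotonicity, (1), and the fact that $\Omega(D,\rho)$ decreases strictly to $D$. ∎

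*Proof of Theorem 4.* For i), use (12) with a small fixed interval around $0$. When $E(f)$ is bounded, use (13) with a symmetric interval containing it. Apply Lemma 5 ii) and let $\varepsilon\downarrow0$.

For ii), put $D_n=(\log n)^\beta$ with $0<\beta<1$. By Lemma 5 ii), an interval of length $2D_n$ has
$$J\sim\frac{\log N}{r(1-\beta)\log\log n}\qquad\text{when }\log N\asymp\log n.$$
If $\beta<1/\alpha$, then $|\varphi_f|^2\ge n^{-o(1)}$ on $(D_n,3D_n)$, and we use (12). If $\beta>1/\alpha$, then $\int_{|t|\ge D_n}|\varphi_f|^2=O(n^{-2})$, and we use (13) with $E=(-D_n,D_n)$. Let $\beta\to1/\alpha$ and $\varepsilon\downarrow0$. ∎

*Proof of Theorem 5.* The upper bounds follow from (13). For the lower bounds, let $F$ be a nonempty symmetric simple set with $\overline F\subset E\setminus\{0\}$. Put $M=\log^2n$, $N=n/M^2$, $r=r_n$ and $J=J(N,F,r)$. It suffices to prove
$$2\pi n\,\mathcal R(n,E,r)\ge(1-o(1))J.\tag{14}$$
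Indeed, in the first case we then apply Lemma 5 i) and let $F$ increase to $E\setminus\{0\}$. In the second we apply Lemma 5 ii) to one interval of $F$.

Let $K$ be the minimizer for $J$, and define a real function $q$ by $\varphi_q=N(1-\varphi_K)1_F$. The Euler equation says that $K=q$ on $[-r,r]$. Testing it against $K$ gives $J=N\int_F(1-\varphi_K)$. Consequently
$$q(0)=\int_{-r}^rq^2+\frac{\|q\|^2}N=\frac J{2\pi}.\tag{15}$$

Choose a real Schwartz function $\psi$ such that $\varphi_\psi=1$ on $F$ and $\varphi_\psi$ has compact support in $E\setminus\{0\}$. Choose $a>0$ so that this support lies in $(-\pi/a,\pi/a)$. Given $\eta\in(0,1)$, take $\delta>0$ with $\delta\sup_x\sum_j|\psi(x-ja)|\le\eta$. Put
$$f_0(x)=\frac1M\phi\Big(\frac xM\Big),\qquad f_\theta(x)=f_0(x)\Big\{1+\sum_{j\in\mathbb Z}\theta_j\psi(x-ja)\Big\},\quad|\theta_j|\le\delta.$$
For large $n$, each $f_\theta$ is a density in $L_2$ with spectrum in $E$. Let the $\theta_j$ be independent, with density $\delta^{-1}\cos^2(\pi\theta/2\delta)$ on $[-\delta,\delta]$. This density has Fisher information $\pi^2/\delta^2$.

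Fix a compact set $A$ on which $\phi>0$, and let $x/M\in A$. Put $c_j=aq(ja-x)$. By the sampling theorem,
$$\sum_jc_j\psi(\cdot-ja)=q(\cdot-x)\ \text{ uniformly},\qquad\sum_jc_j^2=a\|q\|^2.$$
The derivative of $f_\theta$ in the direction $c$ is therefore $p=f_0\,q(\cdot-x)$.

Let $W=[x-r,x+r]$ and $\gamma=\int_Wf_\theta=O(r/M)$. The Fisher information of one censored observation in the direction $c$ is
$$\int_W\frac{p^2}{f_\theta}+\frac{(\int_Wp)^2}{1-\gamma}\le\frac1{1-\gamma}\int_W\frac{p^2}{f_\theta}\le\frac{1+o(1)}{1-\eta}\,f_0(x)\int_{-r}^rq^2,$$
uniformly in $\theta$ and $x/M\in A$. The prior information in this direction is $\pi^2\delta^{-2}a\|q\|^2$. For large $n$ it is at most $nf_0(x)\|q\|^2/N$, since $nf_0(x)/N=M\phi(x/M)\to\infty$ uniformly.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for the affine functional $f_\theta(x)$ from below by its squared directional derivative, divided by the sum of the mean sample information and the prior information. Apply it to finite truncations of $c$, conditionally on the remaining coordinates, and pass to the limit. By (15), every $r$-local estimator satisfies
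$$\mathbb E\{\hat f(x)-f_\theta(x)\}^2\ge\frac{(1-\eta-o(1))f_0(x)^2q(0)^2}{nf_0(x)\big(\int_{-r}^rq^2+\|q\|^2/N\big)}=(1-\eta-o(1))\frac{f_0(x)J}{2\pi n}.$$
Integrate over $x/M\in A$. Letting $\eta\downarrow0$ and $\int_A\phi\uparrow1$ proves (14). ∎

## References

Adams, D. R. and Hedberg, L. I. (1996). *Function Spaces and Potential Theory.* Springer.

Armitage, D. H. and Gardiner, S. J. (2001). *Classical Potential Theory.* Springer.

Bonami, A. and Karoui, A. (2017). Spectral decay of time and frequency limiting operator. *Appl. Comput. Harmon. Anal.* 42, 1–20.

Chacón, J. E., Montanero, J. and Nogales, A. G. (2011). A note on kernel density estimation at a parametric rate. arXiv:1111.4542.

Cohen, A. (2025). Fractal uncertainty in higher dimensions. *Ann. of Math.* 202.

Davis, K. B. (1977). Mean integrated square error properties of density estimates. *Ann. Statist.* 5, 530–535.

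Efromovich, S. (2008). Adaptive estimation of and oracle inequalities for probability densities and characteristic functions. *Ann. Statist.* 36, 1127–1155.

Gasser, T., Müller, H.-G. and Mammitzsch, V. (1985). Kernels for nonparametric curve estimation. *J. Roy. Statist. Soc. B* 47, 238–252.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Glad, I. K., Hjort, N. L. and Ushakov, N. G. (2026). Density estimation using the sinc kernel. arXiv:2605.07967.

Hall, P. and Marron, J. S. (1988). Choice of kernel order in density estimation. *Ann. Statist.* 16, 161–173.

Hörmander, L. (1965). $L^2$ estimates and existence theorems for the $\bar\partial$ operator. *Acta Math.* 113, 89–152.

Huang, W. and Zhang, H. (2026). Sharp rates for optimal recovery of bandlimited functions from localized oversampling. arXiv:2611.11461.

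Ibragimov, I. A. (2001). Estimation of analytic functions. In *State of the Art in Probability and Statistics*, IMS Lecture Notes Monogr. Ser. 36, 359–383.

Ibragimov, I. A. and Khasminskii, R. Z. (1982). On a density estimation within a class of entire functions. *Teor. Veroyatnost. i Primenen.* 27, 514–524.

Koosis, P. (1992). *The Logarithmic Integral II.* Cambridge University Press.

Shen, J. and Strang, G. (1999). The asymptotics of optimal (equiripple) filters. *IEEE Trans. Signal Process.* 47, 1087–1098.

Slepian, D. (1965). Some asymptotic expansions for prolate spheroidal wave functions. *J. Math. and Phys.* 44, 99–140.

Watson, G. S. and Leadbetter, M. R. (1963). On the estimation of the probability density, I. *Ann. Math. Statist.* 34, 480–491.
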